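# Tensor Principal Component Analysis in Overcomplete CP Models: Oracle Accuracy at the Optimal Coherence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of loading vectors in the spiked covariance tensor model with $r$ non-orthogonal CP components of order $K$ and ambient dimension $d=d_1\cdots d_K$. Han and Zhang obtained the optimal rate when the loadings are linearly independent in every mode, the spikes are separated, and coherence and noise are small relative to powers of $r$. We give a polynomial-time estimator that attains this rate without mode-wise independence or eigengaps. It needs a sample size of order $r$ and only the signal strength required by PCA with one spike. For deterministic loadings of coherence $\vartheta$, it suffices that $r\vartheta^K$ be below a small constant. We prove that no estimator has such a guarantee when this constant is large. For random loadings, the rank may reach $d/\mathrm{polylog}(d)$. In balanced dimensions, when the conditions hold with a growing margin, the leading constant of the error is the Cramér–Rao constant of the one-spike problem. The rate also holds for general noisy CP tensors of order at least four.

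## 1. Introduction

Principal components of tensor data are easier to estimate and interpret when each has rank one. This leads to the CP factor model
$$
\mathcal X_i=\sum_{j=1}^r\lambda_j^{1/2}f_{ij}\,a_{j1}\otimes\cdots\otimes a_{jK}+\mathcal E_i,\qquad 1\le i\le n. \tag{1}
$$
Here $K\ge2$, the $a_{jk}\in\mathbb R^{d_k}$ are unit vectors, $d_k\ge2$, and $\lambda_1\ge\dots\ge\lambda_r>0$. The factors $f_{ij}$ are $N(0,1)$, the entries of $\mathcal E_i$ are $N(0,\sigma^2)$, and all are independent. We also consider
$$
T=\sum_{j=1}^r\mu_j\,a_{j1}\otimes\cdots\otimes a_{jN}+\Psi, \tag{2}
$$
where $\mu_1\ge\dots\ge\mu_r>0$ and $\Psi$ has independent $N(0,\sigma^2)$ entries. The rank $r$ is known, and the other parameters are not.

Suppose an oracle removes all components of (1) but the $j$th and reveals $a_{jl}$ for $l\ne k$. The data then reduce to a sample from $N(0,\lambda_ja_{jk}a_{jk}^\top+\sigma^2I)$. Its Fisher information in each direction orthogonal to $a_{jk}$ is $s_j^{-2}$, where
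$$
s_j^2=\frac{\sigma^2(\lambda_j+\sigma^2)}{n\lambda_j^2}.
$$
The benchmark error is therefore $s_j\sqrt{d_k-1}$. When small, it is also the minimax rate of the oracle problem (Birnbaum et al., 2013).

Han and Zhang (2023, Theorem 3) attain this rate by composite PCA (CPCA) followed by iterative concurrent orthogonalization (ICO). They observed that coherence multiplies across modes, so the components can be nearly orthogonal when their loadings are not. However, CPCA needs separated spikes, and ICO inverts the loading matrix of each mode, which forces $r\le d_{\min}$.

### 1.1 Our contributions

Let $\vartheta=\max_k\max_{i\ne j}|a_{ik}^\top a_{jk}|$. Theorem 1 gives an error bound for every loading vector. For comparable $d_k$, it yields the benchmark rate under
$$
r\vartheta^K\le c,\qquad n\ge Cr,\qquad \lambda_r/\sigma^2\ge C\big(\sqrt{d/n}+d/n\big).
$$
There is no condition on eigengaps, on $\lambda_1/\lambda_r$, or on the rank of any mode. The refinement reaches numerical precision $\epsilon$ in $O(\log\log(1/\epsilon))$ steps.

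Theorem 2 shows that the coherence level $\vartheta\asymp r^{-1/K}$ is optimal for every $K$. The level in Han and Zhang is $r^{-5/(2K)}$.

For random loadings, we replace the coherence condition by $r\le d/\mathrm{polylog}(d)$. In model (2), with even $N\ge4$ and all dimensions equal to $p$, Theorem 3 then allows rank $p^{N/2}/\mathrm{polylog}(p)$ at signal strength $\mu_r\ge C\sigma p^{N/4}$.

The main new device is a second PCA, performed inside the sum of the estimated signal space and the tangent space of one component. Only $\sum_k(d_k-1)$ noise directions remain in that space, however large $r$ is.

### 1.2 Related work

Ouyang and Yuan (2023) proved eigengap-free rates in model (1) for orthogonal loadings. Chen, Han and Yu (2024) randomized CPCA to handle close spikes, and Chang et al. (2026) developed double projection iterations. Both refine their estimates with mode-wise inverses. They also allow dependent data, which we do not treat. Tang et al. (2025) analyzed alternating least squares in model (2), initialized by Tucker compression and simultaneous diagonalization. These works concern undercomplete models.

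For overcomplete tensors, Anandkumar, Ge and Janzamin (2014) proved local convergence, and global convergence for rank proportional to the mode dimension. Our initialization uses the lifting of De Lathauwer (2006) and of the FOOBI algorithm (De Lathauwer, Castaing and Cardoso, 2007). Ma, Shi and Steurer (2016) and Hopkins, Schramm and Shi (2019) gave robust algorithms of this type. Their errors are governed by the spectral norm of a square unfolding of the noise. In model (1) this corresponds to at least $s_r\sqrt d$, rather than $s_j\sqrt{d_k}$. Robust rounding is already available from Ma, Shi and Steurer; we include an elementary version to keep the proof self-contained. The recent algorithms of Jha, Mazzali and Xu (2026) pass rank $p^{N/2}$ in superpolynomial time.

Locating components through an estimated noise space goes back to MUSIC (Schmidt, 1986). A related idea underlies the subspace power method of Kileel and Pereira (2019).

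### 1.3 Notation and tensor preliminaries

Constants $c,C>0$ depend only on the tensor order. We write $\|\cdot\|$ for Euclidean and operator norms. Spaces of matrices carry the Frobenius inner product. We identify tensors with their vectorizations, and $\mathrm{mat}_S$ is the unfolding with row modes $S$.

For a set $S$ of modes, let $a_{jS}=\otimes_{k\in S}a_{jk}$, $A_S=(a_{1S},\dots,a_{rS})$ and $G_S=A_S^\top A_S$. Put
$$
\delta_S=\|G_S-I\|,\qquad \vartheta_S=\max_{i\ne j}|(G_S)_{ij}|,\qquad \delta_{\max}=\max_k\delta_{\{k\}}.
$$
For $S=[K]$ we write $a_j$, $A$ and $\delta$. Let $P$ be the projector onto the range of $A$, and let $m=\sum_k(d_k-1)$. Model (1) becomes
$$
X=A\Lambda^{1/2}F+\sigma E\in\mathbb R^{d\times n},\qquad\Lambda=\mathrm{diag}(\lambda_j). \tag{3}
$$

We use the following standard Gaussian bounds (Davidson and Szarek, 2001). For a standard Gaussian $p\times n$ matrix $E$ and $t\ge1$, with probability at least $1-Ce^{-t}$,
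$$
\|E\|\le\sqrt p+\sqrt n+\sqrt{2t},\qquad \|EE^\top-nI\|\le C\big(\sqrt{n(p+t)}+p+t\big). \tag{4}
$$
A standard Gaussian vector in $\mathbb R^p$ has norm at most $\sqrt p+\sqrt{2t}$ with probability at least $1-e^{-t}$.

## 2. Estimation procedures

### 2.1 Spiked covariance tensor model

On $\mathbb R^d\otimes\mathbb R^d$, let $\Omega_S$ exchange the two copies of each mode in $S$. The orthogonal projector $\Pi=\prod_k(I+\Omega_{\{k\}})/2$ fixes $x\otimes x$ whenever $x$ has rank one. Let $\gamma$ be the largest number in $[0,1]$ such that
$$
\Big\|(I-\Pi)\sum_{i,j}M_{ij}\,a_i\otimes a_j\Big\|\ge\gamma\|M\|_{\rm F} \tag{5}
$$
for all symmetric $M$ with zero diagonal.

For $h=(h_1,\dots,h_K)$ with $h_k\perp a_{jk}$, define
$$
J_jh=\sum_{k=1}^K a_{j1}\otimes\cdots\otimes h_k\otimes\cdots\otimes a_{jK},\qquad \chi_j=\sigma_{\min}\big((I-P)J_j\big).
$$
The map $J_j$ is an isometry onto an $m$-dimensional tangent space. The next two propositions bound $\gamma$ and $\chi_j$.

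**Proposition 1.**

(i) If $\delta<1$, then $\chi_j\ge\gamma/2$.

(ii) If $\delta_{\max}<1$, then $\gamma^2\ge(1-\delta_{\max})^3/2$.

(iii) If $\nu=r\vartheta^K\le1/400$, then
$$
\delta\le\nu,\qquad\gamma\ge1/2,\qquad\max_j(1-\chi_j^2)\le2K\nu. \tag{6}
$$

**Proposition 2.** Let $r\le d$. Start from unit loadings whose mode-$k$ entries are at most $\sqrt{L/d_k}$ in absolute value, and multiply every entry by an independent uniform sign. If
$$
\nu=(CL\log d)^{2K}\big(\sqrt{r/d}+1/d_{\min}\big)\le1/8,
$$
then (6) holds with probability at least $1-1/d$.

By conditioning on absolute values, Proposition 2 covers independent uniform loadings on the spheres. These satisfy the entry bound with $L=C\log d$, except with probability $1/d$.

The initialization uses the following rounding step.

**Proposition 3.** Let $u_1,\dots,u_r$ be an orthonormal basis of $\mathbb R^r$. On symmetric matrices, let $\mathcal P$ project onto $\mathrm{span}\{u_ju_j^\top\}$. Suppose we are given a linear map $\widehat{\mathcal P}$ on symmetric matrices with $\eta=\|\widehat{\mathcal P}-\mathcal P\|\le\eta_0=2\cdot10^{-5}$. A deterministic polynomial-time procedure returns unit vectors $\widehat u_j$ such that, after relabeling, $\min_\pm\|\widehat u_j\pm u_j\|\le3\eta$ for all $j$.

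Split $X$ into blocks $X^{(1)}$ and $X^{(2)}$ with $n_1\le n/2$ and $n_2=n-n_1$ columns.

**Algorithm 1 (Lifted CPCA).**

1. Let $\widehat U$ contain the top $r$ left singular vectors of $X^{(1)}$.
2. Consider $M\mapsto(I-\Pi)\mathrm{vec}(\widehat UM\widehat U^\top)$ on symmetric $r\times r$ matrices. Let $\widehat{\mathcal P}$ project onto its right singular space for the $r$ smallest singular values.
3. Obtain $\widehat u_1,\dots,\widehat u_r$ from Proposition 3.
4. As in CPCA, let $\widetilde a_{jk}$ be the top left singular vector of $\mathrm{mat}_{\{k\}}(\widehat U\widehat u_j)$.

**Algorithm 2 (Tangent PCA).** For each $j$ separately:

1. Put $x(h)=\otimes_k(\widetilde a_{jk}+h_k)$ for $h_k\perp\widetilde a_{jk}$, and regard $h$ as an element of $\mathbb R^m$.
2. Let $\mathcal L=\mathrm{range}(\widehat U)+\mathrm{range}(Dx(0))$, where $D$ denotes the derivative.
3. Compress $X^{(2)}X^{(2)\top}$ to $\mathcal L$. Let $\widehat W\in\mathbb R^{d\times m}$ contain the eigenvectors in $\mathcal L$ for the $m$ smallest eigenvalues.
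4. Starting from $h^{(0)}=0$, apply Newton's method to $\widehat W^\top x(h)=0$:
$$h^{(\ell+1)}=h^{(\ell)}-\big(\widehat W^\top Dx(h^{(\ell)})\big)^{-1}\widehat W^\top x(h^{(\ell)}).$$
5. Normalize $\widetilde a_{jk}+h_k^{(\ell)}$ to obtain $\widehat a_{jk}^{(\ell)}$.

The population counterpart of $\widehat W$ spans $\mathcal L\cap\mathrm{range}(A)^\perp$. It annihilates $a_j$ exactly, even when $\widehat U$ has a constant error. For this reason a coarse initial estimate suffices.

### 2.2 General high order tensors

In model (2), choose $S$ with $2\le|S|\le N-2$ and put $X=\mathrm{mat}_S(T)$. Apply Algorithms 1 and 2 to $XO$, where $O$ is an independent Haar orthogonal matrix, splitting the columns as evenly as possible. Do the same with $X^\top$.

To match the two lists, let $X_r^+$ be the pseudoinverse of the best rank-$r$ approximation of $X$. Pair $\widehat a_{jS}=\otimes_{k\in S}\widehat a^{(\ell)}_{jk}$ with the $\widehat a_{iS^c}$ that maximizes $|\widehat a_{iS^c}^\top X_r^+\widehat a_{jS}|$.

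### 2.3 Algorithm complexity

We work in real arithmetic and treat matrix spectral decompositions as polynomial-time operations. The lifted map has size at most $d^2\times r^2$. Rounding uses $O(r\log(2r))$ spectral decompositions and at most $r$ convex feasibility problems with constant slack. Each Newton step solves an $m\times m$ system. The total cost is polynomial in $n$, $d$ and $\ell$.

## 3. Theoretical properties

### 3.1 Spiked covariance tensor models

Let $\theta(u,v)\in[0,\pi/2]$ be the angle between the lines spanned by $u$ and $v$.

**Theorem 1.** In model (1), let $1\le t\le d$ and suppose
$$
\varepsilon:=\delta+\sqrt{(r+t)/n_1}+s_r\sqrt{dn/n_1}\le c\gamma^2. \tag{7}
$$
Then $\omega:=s_r\sqrt{r+m+t}\le\varepsilon$. With probability at least $1-Cre^{-t}$, after relabeling the components,
$$
\sin\theta(\widehat a_{jk}^{(\ell)},a_{jk})\le
\frac{1+C\varepsilon/\gamma^2}{\chi_j}\sqrt{\frac n{n_2}}\;s_j\big(\sqrt{d_k-1}+\sqrt{2t}\big)
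+\frac{C\omega}{\gamma^3}\,s_j\sqrt{m+t}+2^{-2^\ell} \tag{8}
$$
for all $j$, $k$ and $\ell\ge0$.

**Corollary 1.** Suppose (6) holds, as it does under Proposition 1(iii) or on the event of Proposition 2.

(i) Suppose $1\le t\le d$, $\nu\le c$, $n\ge C(r+t)$ and $\lambda_r\ge C\sigma^2(\sqrt{d/n}+d/n)$. Take $n_1=\lfloor n/2\rfloor$. With probability at least $1-Cre^{-t}$, for all $j,k$,
$$\sin\theta(\widehat a_{jk}^{(\ell)},a_{jk})\le Cs_j\sqrt{d_{\max}+t}+2^{-2^\ell}.$$

(ii) Suppose $d_{\max}\asymp d_{\min}\to\infty$ and $\nu+r/n+ds_r^2\to0$. Let $n_1/n\to0$ sufficiently slowly. With probability tending to one, uniformly in $j,k$,
$$\sin\theta(\widehat a_{jk}^{(\ell)},a_{jk})\le(1+o(1))\,s_j\sqrt{d_k-1}+2^{-2^\ell}.$$

Both parts follow by substituting (6) into (7) and (8). For (ii), let $t-\log r\to\infty$ slowly and use $\log r\le K\log d_{\max}$.

For fixed $n$, the statistical error in (8) vanishes as $\sigma\to0$. No estimator has this property if the allowed coherence is raised by a sufficiently large constant factor.

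**Theorem 2.** Let $K\ge2$, $r\ge C$, $d_{\min}\ge r+1$ and $\lambda_1=\dots=\lambda_r=1$. For every $n\ge1$, every $\sigma\ge0$ and every estimator, there are loadings with $\vartheta\le18K^2r^{-1/K}$ such that
$$
\mathbb P\Big\{\min_\pi\max_{j,k}\sin\theta(\widehat a_{\pi(j)k},a_{jk})\ge c/\sqrt{nr}\Big\}\ge1/4,
$$
where $\pi$ ranges over permutations of $[r]$.

### 3.2 General high order tensors

In model (2), let $\gamma$ be the smaller of the two constants (5) for the mode sets $S$ and $S^c$. Put $m=\sum_{k\le N}(d_k-1)$ and $\omega=\sigma\sqrt{r+m+t}/\mu_r$.

**Theorem 3.** Let $t\ge1$ and $2^{-2^\ell}\le c\mu_r/\mu_1$. Suppose
$$
\varepsilon:=\delta_S+\delta_{S^c}+\sqrt{\frac{r+t}{\min(d_S,d_{S^c})}}+\frac{\sigma(\sqrt{d_S}+\sqrt{d_{S^c}})}{\mu_r}\le c\gamma^2,
$$
where $d_S=\prod_{k\in S}d_k$. With probability at least $1-Cre^{-t}$, after one common relabeling, the estimator of Section 2.2 satisfies, for all $j,k$,
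$$
\sin\theta(\widehat a_{jk}^{(\ell)},a_{jk})\le\frac{C\sigma}{\gamma\mu_j}\Big(\sqrt{d_k+t}+\frac\omega{\gamma^2}\sqrt{m+t}\Big)+2^{-2^\ell}.
$$

Applying Proposition 2 to both halves of the modes gives the rank range stated in Section 1.1.

### 3.3 Comparison with existing theoretical results

The table compares Corollary 1 with Theorem 3 of Han and Zhang under CPCA initialization. Their conditions are shown in the favorable case of comparable, evenly spaced spikes. We take comparable $d_k$ and omit the deviation parameter.

| | CPCA and ICO | This paper |
|---|---|---|
| Individual modes | $\delta_{\max}<1$ | may be rank deficient |
| Spikes | separated | arbitrary ties and ratios |
| Coherence | $r^{5/2}\vartheta^K\lesssim1$ | $r\vartheta^K\lesssim1$, optimal |
| Rank, random loadings | at most $d_{\min}$ | up to $d/\mathrm{polylog}(d)$ |
| Sample size | $n\gtrsim r^4$ | $n\gtrsim r$ |
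| Noise | $r^{3/2}s_r\sqrt d\lesssim1$ | $s_r\sqrt d\lesssim1$ |
| Leading constant | unspecified | $1+o(1)$ in Corollary 1(ii) |

When $\delta_{\max}$ is bounded away from one, Proposition 1(ii) bounds $\gamma$ from below. Theorem 1 then covers their regime up to constants, including unbalanced dimensions. The coefficient of the second-order term improves from $\min(1,s_r\sqrt{rm})$ to $s_r\sqrt{r+m}$.

## 4. Final remark

The oracle rate holds throughout the optimal range of coherence, and for random loadings at nearly full ambient rank. We do not claim that the signal condition is optimal when $n\ll d$. Theorem 3 does not cover order three or the estimation of the weights. The procedures cost more than CPCA and ICO, and we have not evaluated them numerically.

## 5. Analysis in the noiseless case: conditioning and perturbation bounds

**Proof of Proposition 1.** (i) Assume $\gamma>0$. Write $\tau=J_jh=Av+w$ with $Pw=0$, and let $v'$ be $v$ with its $j$th entry set to zero. The tensor $a_j\otimes\tau+\tau\otimes a_j$ is the derivative of $x\otimes x$ along a curve of rank-one tensors, so $\Pi$ fixes it. Applying (5) to $M=e_jv'^\top+v'e_j^\top$ gives
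$$\sqrt2\,\gamma\|v'\|\le\|a_j\otimes w+w\otimes a_j\|=\sqrt2\,\|w\|.$$
Since $\tau\perp a_j$,
$$\|\tau\|^2\le\|\tau-v_ja_j\|^2=\|Av'\|^2+\|w\|^2\le3\|w\|^2/\gamma^2.$$

(ii) Fix a nonempty proper set $S$ of modes. Put $x_j=a_{jS}$, $y_j=a_{jS^c}$ and $u\wedge v=(u\otimes v-v\otimes u)/\sqrt2$. Let $z=\sum M_{ij}a_i\otimes a_j$, with $M$ as in (5) and $\|M\|_{\rm F}=1$. Then
$$\tfrac12(I-\Omega_S)z=\sum_{i<j}M_{ij}(x_i\wedge x_j)\otimes(y_i\wedge y_j).$$
Here $y_i\wedge y_j=(A_{S^c}\otimes A_{S^c})(e_i\wedge e_j)$, and the $e_i\wedge e_j$ are orthonormal. Since $I-\Pi\succeq(I-\Omega_S)/2$,
$$
\|(I-\Pi)z\|^2\ge\|\tfrac12(I-\Omega_S)z\|^2\ge\tfrac12(1-\delta_{S^c})_+^2(1-\vartheta_S^2). \tag{9}
$$
Take $S^c=\{1\}$ and use $\vartheta_S\le\delta_{\max}$.

(iii) Absolute row sums give $\delta\le\nu$. Take $|S|=\lfloor K/2\rfloor$. The middle term of (9) depends on the loadings only through $G_S$ and $G_{S^c}$. To bound it, we may therefore assume $y_j=G_{S^c}^{1/2}e_j$. Let $\bar A$ have the orthonormal columns $x_j\otimes e_j$. With $\circ$ denoting the entrywise product,
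$$(A-\bar A)^\top(A-\bar A)=G_S\circ R,\qquad R=(G_{S^c}^{1/2}-I)^2.$$
Both $R$ and $R^2$ are at most $(G_{S^c}-I)^2$ in the semidefinite order. Hence $R_{jj}$ and $\|Re_j\|^2$ are at most $r\vartheta^{2|S^c|}\le\nu$. By Cauchy–Schwarz, each off-diagonal absolute row sum of $G_S\circ R$ is at most $\sqrt r\vartheta^{|S|}\cdot\sqrt r\vartheta^{|S^c|}=\nu$. Thus
$$\|A-\bar A\|\le\sqrt{2\nu},\qquad\|A\otimes A-\bar A\otimes\bar A\|\le3\sqrt\nu.$$
Apply the second inequality of (9) to $\bar A$. As $\vartheta_S^2\le\nu^{2/3}$, we obtain
$$\gamma\ge\sqrt{(1-\nu^{2/3})/2}-3\sqrt\nu\ge1/2.$$
Finally, row $j$ of $A^\top J_j$ vanishes, and every other row has squared norm at most $K\vartheta^{2K-2}$. So $1-\chi_j^2=\|PJ_j\|^2\le2\|A^\top J_j\|^2\le2K\nu$. ∎

**Proof of Proposition 2.** Put $\Theta=CL\log d$. Apply Hoeffding's inequality to each $a_{ik}^\top a_{jk}$. Also apply Lemma 2 of Section 6.2 to two vertices joined by one edge for each mode in $S$. Except with probability $1/(2d)$, for all nonempty $S$,
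$$\vartheta_S^2\le\Theta^{|S|}/d_S,\qquad\delta_S\le\Theta^{|S|}\big(\sqrt{r/d_S}+r/d_S\big).$$
Therefore $\delta\le\nu$ and, for nonempty proper $S$,
$$
\vartheta_S^2(1+\delta_{S^c})\le2\Theta^K(1/d_{\min}+r/d). \tag{10}
$$
The bound on $\chi_j$ follows from $\|A^\top J_j\|^2\le\sum_k\vartheta_{[K]\setminus\{k\}}^2(1+\delta_{\{k\}})$.

To bound $\gamma$, take $S=\{1\}$, $G=G_S$, $G'=G_{S^c}$, and $z$ as in the preceding proof. Then
$$z^\top\Omega_Sz=\sum_{i\ne j,\ i'\ne j'}M_{ij}M_{i'j'}\,G_{ij'}G_{ji'}G'_{ii'}G'_{jj'}.$$
We split the sum into three parts.

- Terms with $\{i,j\}=\{i',j'\}$ contribute at most $\vartheta_S^2+\vartheta_{S^c}^2$.
- Terms with $i=i'$ and $j\ne j'$ contribute
$$\sum_i\sum_{j\ne j'}(M_{ij}G_{ij})G'_{jj'}(M_{ij'}G_{ij'})\le\vartheta_S^2\delta_{S^c}.$$
The other three patterns with exactly one common index obey the same bound, possibly with $S$ and $S^c$ exchanged.
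- Terms with four distinct indices give a quadratic form of a matrix from Lemma 2. The edges $ij'$ and $ji'$ have label 1. Each of the pairs $ii'$ and $jj'$ is joined by edges labeled $2,\dots,K$. A separator with zero, one, or at least two vertices has weight at least $d^2$, $rd$, or $r^2$, respectively. The norm is thus at most $\Theta^{2K}r/d$, except with probability $d^{-3}$.

By (10), $z^\top\Omega_Sz\le\nu$ once the constant in $\nu$ is large enough. Also $\|z\|^2\ge(1-\nu)^2$. Hence $\|(I-\Pi)z\|^2\ge\{(1-\nu)^2-\nu\}/2\ge1/4$. ∎

**Proof of Proposition 3.** If $M,M'$ are symmetric with eigenpairs $(\alpha_a,v_a)$ and $(\alpha'_b,v'_b)$, then
$$\|f(M)-f(M')\|_{\rm F}^2=\sum_{a,b}\big(f(\alpha_a)-f(\alpha'_b)\big)^2(v_a^\top v'_b)^2.$$
So every 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in Frobenius norm.

*Step 1 (Finding one component).* Put $\beta=50\eta_0=10^{-3}$. Let $I\ne\emptyset$ index the components not yet found, and let $\mathcal P_I$ project onto $\mathcal D=\mathrm{span}\{u_ju_j^\top:j\in I\}$. Suppose we know a linear map $\mathcal R$ with $\|\mathcal R-\mathcal P_I\|\le\beta$. Initially $\mathcal R=\widehat{\mathcal P}$. Define
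$$\mathrm{res}(M)=\|M-\mathcal RM\|_{\rm F},\qquad \mathrm{dist}(M)=\|M-\mathcal P_IM\|_{\rm F}.$$
These differ by at most $\beta\|M\|_{\rm F}$. A 1-Lipschitz function vanishing at zero maps $\mathcal D$ into itself, so it cannot increase dist.

We maintain a matrix $M$ with $\|M\|_{\rm F}=1$ and $\mathrm{res}(M)\le3\beta$, starting from a unit minimizer of res. Write $\mathcal P_IM=\sum_{j\in I}z_ju_ju_j^\top$. This matrix is within $4\beta$ of $M$, and $1-16\beta^2\le\sum z_j^2\le1$.

If $\|M\|\ge0.9$, stop. In this case some $|z_j|\ge0.896$ and all the others are at most $0.445$. The eigenvector $v$ of $M$ for its largest absolute eigenvalue satisfies $\sin\theta(v,u_j)\le4\beta/0.455\le9\beta$.

Otherwise, let $Q$ project onto the range of $M$, whose dimension is $q\ge2$. We show how to reduce the rank. We have
$$\sum_jz_j^2\|(I_r-Q)u_j\|^2=\|(I_r-Q)\mathcal P_IM\|_{\rm F}^2\le16\beta^2.$$
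Indices with $\|(I_r-Q)u_j\|>12\beta$ contribute at most $1/9$ to $\sum z_j^2$, while every $z_j^2\le0.82$. So at least two indices in $I$ satisfy $\|(I_r-Q)u_j\|\le12\beta$. Every unit $Y$ in the span of their two projectors has $\|Y-QYQ\|_{\rm F}\le24\beta$.

An SVD of $Y\mapsto Y-\mathcal RY$ on $\{Y=QYQ\}$ therefore finds a two-dimensional space $\mathcal N$ on which $\mathrm{res}(Y)\le26\beta\|Y\|_{\rm F}$. On this space, $\mathrm{dist}(Y)\le27\beta\|Y\|_{\rm F}$.

The median of the $q$ eigenvalues on the range of $Q$ is a continuous odd function on the unit circle of $\mathcal N$. It vanishes at some $Y^*$. After a sign change, the positive part $Y^*_+$ has Frobenius norm at least $1/\sqrt2$ and rank at most $q/2$.

Choose a $\beta$-net of this circle. Let $Y$ be a net point within $\beta$ of $Y^*$, and put $Z=\mathcal R(Y_+)$. Then
$$\mathrm{dist}(Z)\le\beta,\qquad\|Z-Y_+^*\|_{\rm F}\le29\beta.$$
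Soft-threshold the eigenvalues of $Z$ at its singular value $\tau=\sigma_{\lfloor3q/4\rfloor+1}(Z)$. The result $Z'$ has rank at most $3q/4$. Since $\sum_{i>q/2}\sigma_i(Z)^2\le(29\beta)^2$, we have $q\tau^2/4\le(29\beta)^2$ and
$$\|Z'-Z\|_{\rm F}^2\le q\tau^2/2+(29\beta)^2\le3(29\beta)^2.$$
Thus $\|Z'\|_{\rm F}\ge1/2$ and $\mathrm{dist}(Z')\le\beta$, so $\mathrm{res}(Z'/\|Z'\|_{\rm F})\le3\beta$.

Compute $Z'$ for every net point, and replace $M$ by the nonzero normalized candidate with the smallest residual. The invariant is preserved, and the search stops after $O(\log(2r))$ rounds.

*Step 2 (Improving its accuracy).* The matrix $\mathcal P(vv^\top)=\sum_i(u_i^\top v)^2u_iu_i^\top$ has top eigenvector $u_j$ and eigengap at least $0.99$. By the Davis–Kahan theorem, the top eigenvector $\widehat u_j$ of $\widehat{\mathcal P}(vv^\top)$ is within $3\eta$ of $\pm u_j$. Choose the sign of $u_j$ accordingly.

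*Step 3 (Deflation).* Over the indices found so far, find $\widetilde U=(\widetilde u_j)$ with $\|\widetilde U\|\le2$ and $\|\widetilde u_j-\widehat u_j\|\le4\eta_0$. This bounded convex set contains a Frobenius ball of radius $\eta_0$ about the corresponding $U=(u_j)$, so the ellipsoid method finds a point in polynomial time. For every coefficient vector $z$,
$$\|\widetilde U\mathrm{diag}(z)\widetilde U^\top-U\mathrm{diag}(z)U^\top\|_{\rm F}\le3\|(\widetilde U-U)\mathrm{diag}(z)\|_{\rm F}\le21\eta_0\|z\|.$$
Consequently, the map
$$\mathcal R(M)=\widehat{\mathcal P}M-\sum_j(\widetilde u_j^\top M\widetilde u_j)\,\widetilde u_j\widetilde u_j^\top$$
is within $\eta_0+21\eta_0(2+21\eta_0)\le\beta$ of the projector for the remaining indices. Repeat from Step 1 until $r$ vectors are found. ∎

## 6. Analysis for noisy tensors

### 6.1 Proofs of main theorems

**Proof of Theorem 1.** By Proposition 1(i), $\chi_j>0$. Hence $r+m\le d$ and $\omega\le s_r\sqrt{2d}\le\varepsilon$.

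Let $F_1,F_2$ be the two blocks of $F$. By (4) and $\sigma/\sqrt{\lambda_r}\le s_r\sqrt n$, except with probability $Ce^{-t}$,
$$
\big(1+\sigma/\sqrt{\lambda_r}\big)\,\|F_iF_i^\top/n_i-I\|\le C\varepsilon,\qquad i=1,2. \tag{11}
$$
Condition on such an $F$. The rest of the proof uses no other property of $F$. It remains valid if $\varepsilon$ is increased subject to $\varepsilon\le c\gamma^2$. Put $\psi=\varepsilon/\gamma\le c\gamma$.

*Step 1 (Initialization).* Apply Lemma 1 of Section 6.2 to $X^{(1)}$, in a basis adapted to $P$, with $d-r$ noise coordinates. Except with probability $Ce^{-t}$, it gives $\|\widehat U\widehat U^\top-P\|\le C\varepsilon$. Since $\delta\le\varepsilon$, some orthogonal matrix $O=(u_1,\dots,u_r)$ satisfies $\|\widehat U-AO^\top\|\le C\varepsilon$.

The lifted map in Algorithm 1 is then within $C\varepsilon$ of
$$\mathcal T(M)=(I-\Pi)\mathrm{vec}(AO^\top MOA^\top).$$
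With $\mathcal P$ as in Proposition 3, we have $\mathcal T\mathcal P=0$. By (5), $\|\mathcal TM\|\ge\gamma\|M-\mathcal PM\|_{\rm F}$.

The $r$ smallest singular values of the lifted map are at most $C\varepsilon$. Every unit $M$ in the range of $\widehat{\mathcal P}$ therefore has $\|\mathcal TM\|\le C\varepsilon$. As the two projectors have equal rank, $\|\widehat{\mathcal P}-\mathcal P\|\le C\psi$. Proposition 3 and Wedin's theorem give, after relabeling,
$$
\|\widetilde a_{jk}-a_{jk}\|\le C\psi\quad\text{for all }j,k. \tag{12}
$$
Here we change the signs of the true loadings as needed and absorb them into rows of $F$. This preserves (11).

*Step 2 (PCA in the enlarged space).* Condition also on $X^{(1)}$, and fix $j$. By (12), the projectors onto the ranges of the isometries $Dx(0)$ and $J_j$ differ by at most $C\psi$. Hence $(I-P)Dx(0)$ and $(I-\widehat U\widehat U^\top)Dx(0)$ both have smallest singular value at least $\chi_j-C\psi>0$. In particular, $\dim\mathcal L=r+m$.

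Let $P_{\mathcal L}$ project onto $\mathcal L$. Since $\mathcal L$ contains the range of $\widehat U$, we have $\|A-P_{\mathcal L}A\|\le C\varepsilon$. Choose an orthonormal basis $[V,Q]$ of $\mathcal L$ such that the $r$ columns of $V$ span the range of $P_{\mathcal L}A$. With $B=V^\top A$,
$$Q^\top A=0,\qquad\|B^\top B-I\|\le C\varepsilon,\qquad\|VV^\top-P\|\le C\varepsilon.$$
The basis is independent of the noise in $X^{(2)}$, so Lemma 1 applies to $[V,Q]^\top X^{(2)}$. Except with probability $Ce^{-t}$, the matrices $\widehat W$ and $Q+VZ$ have the same range, where
$$
\|Z\|\le C\omega,\qquad\|Z^\top Be_j-g\|\le C\omega s_j\sqrt{m+t}. \tag{13}
$$
Given $V^\top X^{(2)}$, the vector $g$ is $N(0,\bar s^2I_m)$. On the same event, $\bar s\le(1+C\varepsilon)\sqrt{n/n_2}\,s_j$. We may also assume $\|g\|\le Cs_j\sqrt{m+t}$.

*Step 3 (The root of the estimating equation).* Newton's iterates are unchanged when the equations are multiplied by an invertible matrix. We may therefore work with
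$$\Phi(h)=(Q+VZ)^\top x(h).$$
Let $h^*$ be the point at which $\widetilde a_{jk}+h_k^*$ is proportional to $a_{jk}$ for every $k$. By (12), $\|h^*\|\le C\psi$ and $x(h^*)=b\,a_j$ with $1\le b\le1+C\psi$. Then
$$\Phi(h^*)=bZ^\top Be_j,\qquad\|\Phi(h^*)\|\le Cs_j\sqrt{m+t}\le C\omega.$$

Put $\Gamma=Q^\top Dx(h^*)$, which is fixed under our conditioning. The range of $Dx(0)$ lies in $\mathcal L$, so $\|Q^\top Dx(0)h\|=\|(I-VV^\top)Dx(0)h\|$. It follows that
$$\sigma_{\min}(\Gamma)\ge\chi_j-C\psi\ge\gamma/4.$$
For $\|h\|\le1$, the product form of $x$ gives
$$
\|D^2\Phi(h)\|\le C,\qquad\|D\Phi(h)-\Gamma\|\le C(\omega+\|h-h^*\|). \tag{14}
$$

Consider $h\mapsto h-\Gamma^{-1}\Phi(h)$ on the closed ball about $h^*$ of radius $2\|\Gamma^{-1}\Phi(h^*)\|\le Cs_j\sqrt{m+t}/\gamma$. By (14), its Lipschitz constant is at most $C\omega/\gamma^2\le1/2$. It therefore maps the ball into itself, and its fixed point $\widehat h$ is a root of $\Phi$ with
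$$
\|\widehat h-h^*+\Gamma^{-1}\Phi(h^*)\|\le C\gamma^{-3}\omega s_j\sqrt{m+t}. \tag{15}
$$

The $k$th block of $\Gamma^{-1}g$ is conditionally Gaussian in dimension $d_k-1$. Except with probability $Ke^{-t}$, for all $k$ its norm is at most
$$\bar s\,\big(\sqrt{d_k-1}+\sqrt{2t}\big)/(\chi_j-C\psi).$$
With (13), (15) and $\chi_j\ge\gamma/2$, this bounds $\|\widehat h_k-h_k^*\|$ by the first two terms of (8).

*Step 4 (Convergence).* We have $\|\widehat h\|\le C\psi$. By (14), $\sigma_{\min}(D\Phi)\ge\gamma/8$ on the ball about $\widehat h$ of radius $\|\widehat h\|$. On that ball, Taylor's theorem gives
$$\|h^{(\ell+1)}-\widehat h\|\le(C/\gamma)\|h^{(\ell)}-\widehat h\|^2.$$
Since $(C/\gamma)\|\widehat h\|\le1/2$, induction shows that the iterates stay in the ball and that $\|h^{(\ell)}-\widehat h\|\le2^{-2^\ell}$.

Finally, $\|\widetilde a_{jk}+h_k^*\|\ge1$ implies $\sin\theta(\widehat a_{jk}^{(\ell)},a_{jk})\le\|h_k^{(\ell)}-h_k^*\|$. A union bound over $j$ completes the proof. ∎

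**Proof of Theorem 2.** We first construct incoherent components whose sum is zero. The construction follows the idea behind Alon's (1994) pseudorandom triangle-free Cayley graphs.

*Step 1 (A linear dependence).* Choose a prime $q\in[r^{1/K}/2,r^{1/K}]$. For large $r$, we have $q>18K^2$. Let $g$ be a nonsquare in $\mathbb F_q$, and put $\phi(x)=(x,x^2,\dots,x^K)$. Take independent uniform $u_k,v_k\in\mathbb F_q\setminus\{0\}$ and an independent uniform sign. Define
$$Z_1=\pm\big(\phi(gu_1^2)-\phi(v_1^2)\big),\qquad Z_k=\phi(u_k^2)-\phi(v_k^2)\quad(k\ge2).$$
If $\sum_kZ_k=0$, two multisets of size $K$ have the same first $K$ power sums. As $q>K$, Newton's identities force them to coincide. But exactly one of them contains a nonsquare. Hence $\sum_kZ_k$ never vanishes.

Let $e(x)=\exp(2\pi\mathrm ix/q)$. For $\xi,\xi'\in\mathbb F_q^K$, set
$$G_k(\xi,\xi')=\mathbb E\,e(\langle\xi-\xi',Z_k\rangle).$$
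Each $Z_k$ has a symmetric law, so $G_k$ is real and positive semidefinite with unit diagonal.

Weil's bound states that $|\sum_{u\in\mathbb F_q}e(f(u))|\le(\deg f-1)\sqrt q$ for polynomials with $1\le\deg f<q$ (Lidl and Niederreiter, 1997, Theorem 5.38). Our polynomials have degree at most $2K$. For $\xi\ne\xi'$, each average over $u_k$ or $v_k$ is thus at most $3K/\sqrt q$ in modulus. Therefore $|G_k(\xi,\xi')|\le9K^2/q$.

Choose $r'=q^K$ loadings in mode $k$ with Gram matrix $G_k$. Orthogonality of characters gives
$$\Big\|\sum_{j\le r'}a_j\Big\|^2=\sum_{\xi,\xi'}\prod_kG_k(\xi,\xi')=q^{2K}\,\mathbb P\Big\{\sum_kZ_k=0\Big\}=0.$$
Add $r-r'$ components whose loadings are orthogonal to all the others. Then $\vartheta\le9K^2/q\le\min(1/2,\,18K^2r^{-1/K})$.

*Step 2 (Two close distributions).* Let $u$ be a unit vector orthogonal to all mode-1 loadings. Replace $a_{11}$ by $a_{11}\cos\alpha+u\sin\alpha$, where $\alpha\in[\pi/4,\pi/3]$. This does not increase $\vartheta$. By Step 1, the signal in one observation is
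$$z_1\,u\otimes a_{12}\otimes\cdots\otimes a_{1K}+\sum_{j\ge2}z_ja_j.$$
Here $z_1\sim N(0,\sin^2\alpha)$. Given $z_1$, the other $z_j$ are independent Gaussian variables with unit variance. Their means are $-z_1\cot\alpha$ for $j\le r'$ and zero otherwise.

The conditional law of the observation given $z$ does not involve $\alpha$. The Kullback–Leibler divergence between the sample laws at $\alpha$ and $\alpha'$ is therefore at most $Cnr(\alpha-\alpha')^2$, for every $\sigma$. Take $|\alpha-\alpha'|=c/\sqrt{nr}$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The loss in the theorem satisfies the triangle inequality. The two configurations are at distance $\sin|\alpha-\alpha'|$, because any nontrivial permutation costs at least $\sqrt3/2$ in mode 2. Le Cam's two-point argument finishes the proof. ∎

**Proof of Theorem 3.** Put $n=d_{S^c}$. The matrix $XO$ has the form (3), with $\lambda_j=\mu_j^2/n$, $F=\sqrt nA_{S^c}^\top O$, and noise independent of $F$. We have $\sigma^2\le\lambda_r$, so $s_j\le\sqrt2\sigma/\mu_j$.

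For a standard Gaussian $r\times n$ matrix $\Xi$, the matrix $F$ has the law of $G_{S^c}^{1/2}(\Xi\Xi^\top/n)^{-1/2}\Xi$. Thus (4) gives (11). The proof of Theorem 1 yields the stated bound for $k\in S$. The same argument applies to $S^c$.

It remains to check the matching. Write $X=A_S\mathrm{diag}(\mu_j)A_{S^c}^\top+\sigma E$. By (4), $\|\sigma E\|\le C\varepsilon\mu_r$. By the theorems of Weyl and Wedin, $\|X_r^+\|\le2/\mu_r$, and $X_r^+X$ is within $C\varepsilon$ of the projector onto the range of $A_{S^c}$. For $b_j=A_{S^c}G_{S^c}^{-1}e_j$,
$$\mu_jX_r^+a_{jS}=X_r^+Xb_j-\sigma X_r^+Eb_j,$$
which is within $C\varepsilon$ of $a_{jS^c}$.

The bounds already proved give $\min_\pm\|\widehat a_{jS}\pm a_{jS}\|\le C(\varepsilon/\gamma+c)\mu_r/\mu_j$, and likewise for $S^c$. For small $c$, both $\mu_jX_r^+\widehat a_{jS}$ and $\widehat a_{jS^c}$ are thus within $1/10$ of $\pm a_{jS^c}$. Since $\vartheta_{S^c}\le\varepsilon$, the maximizing index is $j$. ∎

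### 6.2 Technical lemmas

The first lemma shows that PCA leaks only about $s_j\sqrt m$ of a given component into an $m$-dimensional noise space, even when $r\gg m$.

**Lemma 1.** Let $m\ge1$ be any integer, and let
$$Y=\begin{pmatrix}B\Lambda^{1/2}F\\0\end{pmatrix}+\sigma E\in\mathbb R^{(r+m)\times n},$$
where $B\in\mathbb R^{r\times r}$ and $F$ are fixed and $E$ is standard Gaussian. Let $t\ge1$ and $\omega=s_r\sqrt{r+m+t}$. Suppose
$$\zeta:=\omega+\|B^\top B-I\|+(1+\sigma/\sqrt{\lambda_r})\|FF^\top/n-I\|\le c.$$
Fix $j$. There is a vector $g$, distributed as $N(0,\bar s^2I_m)$ given the first $r$ rows of $Y$, for which the following holds with probability at least $1-Ce^{-t}$. The eigenspace for the $m$ smallest eigenvalues of $YY^\top$ is the range of $\binom ZI$, and
$$\|Z\|\le C\omega,\qquad\|Z^\top Be_j-g\|\le C\omega s_j\sqrt{m+t},\qquad\bar s\le(1+C\zeta)s_j.$$

*Proof.* Put $\kappa_i=\sigma/\sqrt{\lambda_i}$, $\Delta=\mathrm{diag}(\kappa_i)$ and $\rho=\sqrt{(r+m+t)/n}$. Then $ns_i^2=\kappa_i^2(1+\kappa_i^2)$, so
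$$\kappa_r\rho\le\omega,\qquad\kappa_r^2(\rho+\rho^2)\le2\omega.$$
Partition $E$ and $\Sigma=YY^\top/n-\sigma^2I$ according to the first $r$ and last $m$ rows. All bounds below hold outside events of total probability $Ce^{-t}$.

*The signal block.* Write $\Sigma_{11}=B\Lambda^{1/2}H\Lambda^{1/2}B^\top$. Then
$$H=FF^\top/n+\Delta R_1+R_1^\top\Delta+\Delta R_2\Delta,$$
where $R_1=B^{-1}E_1F^\top/n$ and $R_2=B^{-1}(E_1E_1^\top/n-I)B^{-\top}$. By (4), $\|R_1\|\le C\rho$ and $\|R_2\|\le C(\rho+\rho^2)$. Hence
$$\|H-I\|\le C\zeta,\qquad\kappa_r\|(H-I)e_j\|\le C\zeta(1+\kappa_j).$$
In particular, $\Sigma_{11}\succeq(\lambda_r/2)I$. Since $H^{-1}e_j=e_j-H^{-1}(H-I)e_j$, we also have $\|\Delta H^{-1}e_j\|\le\kappa_j+C\zeta(1+\kappa_j)$.

*The Gaussian term.* Given the first $r$ rows of $Y$, the rows of $\Sigma_{21}$ are independent $N(0,\sigma^2(\Sigma_{11}+\sigma^2I)/n)$. Put $v=\Sigma_{11}^{-1}Be_j$ and $g=-\Sigma_{21}v$, taking $v=0$ if the inverse does not exist. The conditional variance satisfies
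$$n\bar s^2=\kappa_j^2\big\{(H^{-1})_{jj}+\|B^{-\top}\Delta H^{-1}e_j\|^2\big\}\le(1+C\zeta)\,ns_j^2.$$
The row covariance commutes with $\Sigma_{11}$. Using deviation parameter $t+q$ for the $q$th vector, the Gaussian bounds give
$$
\|\Sigma_{21}\Sigma_{11}^{-1}\|\le C\omega,\qquad
\|\Sigma_{21}\Sigma_{11}^{-q}v\|\le C(2/\lambda_r)^qs_j\sqrt{m+t+q}\quad\text{for all }q\ge1. \tag{16}
$$

*The small eigenvalues.* Let the diagonal matrix $\Upsilon$ contain the $m$ smallest eigenvalues of $\Sigma$. By interlacing, they are at most $\|\Sigma_{22}\|\le C\sigma^2(\rho+\rho^2)$, and the other eigenvalues are at least $\lambda_r/2$.

Let $P_F$ project onto the row space of $F$. Then $YY^\top\succeq\sigma^2E(I-P_F)E^\top$, a Wishart matrix with $n-r$ degrees of freedom. By (4) and $r/n\le\rho^2$, we get $\Sigma\succeq-C\sigma^2(\rho+\rho^2)I$. Thus $\|\Upsilon\|\le C\omega\lambda_r$.

*The eigenvectors.* Let $\binom{W_1}{W_2}$ contain the corresponding orthonormal eigenvectors. The first block of the eigenvalue equation gives
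$$W_1=-\Sigma_{11}^{-1}\Sigma_{12}W_2+\Sigma_{11}^{-1}W_1\Upsilon.$$
By (16), $\|W_1\|\le C\omega$. Therefore $\|W_2^{-1}\|\le2$, and $Z=W_1W_2^{-1}$ has norm at most $C\omega$. Iterating the equation gives
$$Z^\top Be_j=g-W_2^{-\top}\sum_{q\ge1}\Upsilon^qW_2^\top\Sigma_{21}\Sigma_{11}^{-q}v.$$
By (16), the remainder has norm at most $Cs_j\sum_{q\ge1}(C\omega)^q\sqrt{m+t+q}\le C\omega s_j\sqrt{m+t}$. ∎

The second lemma is a graph-matrix bound of the kind proved by Ahn, Medarametla and Potechin (2016). We derive it by the iterated Khintchine method of Haagerup and Pisier (1993), as developed by Bandeira et al. (2025).

Consider a bipartite multigraph with vertex set $\mathsf V$ and edge set $\mathsf E$. It has at most four vertices, none isolated. Each edge $e$ has a mode label $k(e)$, and edges at a common vertex have different labels. A *separator* is a set of vertices and edges containing, for each edge, either that edge or one of its endpoints. Its weight is the product of $r$ over its vertices and $d_{k(e)}$ over its edges. Let $w$ be the minimum weight.

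Define a matrix $\mathsf M$ whose rows and columns assign indices $i_v\in[r]$ to the left and right vertices, respectively. Its entry is $\prod_{e=vv'}a_{i_v,k(e)}^\top a_{i_{v'},k(e)}$ if all the indices are distinct, and zero otherwise.

**Lemma 2.** For the random loadings of Proposition 2, with probability at least $1-d^{-3}$,
$$\|\mathsf M\|\le(CL\log d)^{|\mathsf E|}\Big(\frac{r^{|\mathsf V|}}{w\prod_ed_{k(e)}}\Big)^{1/2}.$$

*Proof.* Color $[r]$ independently and uniformly by $\mathsf V$, and keep only the entries in which each $i_v$ has color $v$. The average of the resulting matrices is $|\mathsf V|^{-|\mathsf V|}\mathsf M$. By Jensen's inequality, it suffices to bound moments for a fixed coloring.

Expand each inner product over a coordinate $\alpha_e\in[d_{k(e)}]$. The matrix is now multilinear in $2|\mathsf E|$ independent families of signs. There is one family, indexed by $(i_v,\alpha_e)$, for each incidence of a vertex and an edge.

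The noncommutative Khintchine inequality (Pisier, 2003, Section 9.8) states that, for independent signs $\xi_i$ and Schatten norms of order $p\ge2$,
$$\Big(\mathbb E\Big\|\sum_i\xi_iB_i\Big\|_p^p\Big)^{1/p}\le C\sqrt p\,\max\big\{\|[B_1,B_2,\dots]\|_p,\ \|[B_1^\top,B_2^\top,\dots]\|_p\big\}.$$
Apply it to each family in turn, with $p=C\log d$. All matrices that arise have size at most $d^C$, so their Schatten and operator norms are comparable. By Markov's inequality, with the required probability $\|\mathsf M\|$ is at most $(C\log d)^{|\mathsf E|}$ times the largest norm of a flattening. A flattening is the coefficient matrix obtained by appending each pair $(i_v,\alpha_e)$ to either the row label or the column label.

In any flattening, the variables occurring in both labels form a separator. Indeed, suppose the left endpoint of $e$ occurs only in the row label and its right endpoint only in the column label. Then $\alpha_e$ occurs in both.

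The flattening is block diagonal according to the values of these shared variables. Each block has at most $r^{|\mathsf V|}\prod_ed_{k(e)}/w$ nonzero entries, each at most $\prod_e(L/d_{k(e)})$ in absolute value. Bounding each block by its Frobenius norm proves the lemma. ∎
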